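\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VCG}{\mathrm{VCG}}

\title{Optimal Dominant Strategy Mechanisms for Fair Allocation over Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taxes let a designer maximize the sum of utilities in dominant strategies. We determine how well a fairer objective can be approximated when lotteries are also allowed. There are $N$ risk-neutral agents with quasi-linear utilities and arbitrary non-negative values for finitely many alternatives. Objectives are evaluated on expected utilities before taxes, and guarantees must hold for every number of alternatives. We prove a randomized counterpart of Roberts' theorem for this setting: for continuous, non-decreasing, quasi-concave objectives, every guarantee of truthful-in-expectation mechanisms is also met by weighted VCG with weights drawn independently of the reports. This gives the optimal approximation ratio of every such objective that is symmetric and homogeneous, within a factor $O(\log N)$. For the power mean with fixed exponent $1-\epsilon$, the optimal ratio is $\Theta(N^{\epsilon/(1-\epsilon)})$ if $0<\epsilon<1/2$ and $\Theta(N)$ if $\epsilon>1/2$. These orders are attained by plain VCG and by random dictatorship, respectively. At $\epsilon=1/2$ the ratio is $O(N/\log N)$ and $\Omega(N/\log^2N)$.
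\end{abstract}

\section{Introduction}\label{secintro}

When utilities are quasi-linear, the VCG mechanism maximizes the sum of utilities (SoU) in dominant strategies~\cite{groves}. A designer who cares about how utility is distributed would rather maximize $\sum_i g(v(x;\theta_i))$ for a concave function $g$.

Sinha and Anastasopoulos~\cite{sinha} studied this problem for $g(z)=z-\epsilon f(z)$ and finite type sets. Under strictness conditions, they showed that exact implementation survives for small $\epsilon$. This holds in dominant strategies when each agent has two types, and in Bayesian equilibrium under a condition on the priors. They pointed to $g(z)=z^{1-\epsilon}$ as the family one would most want to handle. The associated power means run from the SoU, through the geometric mean, to the minimum~\cite{atkinson,mo}.

The admissible range of $\epsilon$ in~\cite{sinha} depends on the type sets. On rich domains, distributional goals meet impossibility theorems~\cite{lm79}, so one has to approximate. Deterministic mechanisms are well understood here. By Roberts' theorem~\cite{roberts}, with unrestricted values and at least three alternatives in the range, they maximize a weighted SoU up to additive constants. They cannot approximate the geometric mean~\cite{dov}.

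Fairness, however, calls for lotteries, and Roberts' theorem does not cover mechanisms that are truthful in expectation. That class contains, for instance, a majority vote between two randomly drawn alternatives, and we know of no characterization of it. The theorems of Gibbard~\cite{gibbard} and Hylland~\cite{hylland} on lotteries concern mechanisms without money. In other settings, truthfulness in expectation is known to add power~\cite{dd}, and tight lower bounds against it in machine scheduling are very recent~\cite{ackks,wxz}.

The positive results closest to our problem restrict or change the model. Cole, Gkatzelis and Goel~\cite{cgg} give each agent a $1/e$ fraction of her proportionally fair utility by discarding part of her private bundle. Goel and Plaut~\cite{gp} maximize power means truthfully for a single divisible good. Dobzinski, Oren and Vondr\'ak~\cite{dov} maximize the geometric mean by charging a percentage of the true value. Lesca and Perny~\cite{lp} relax truthfulness.

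In this paper we keep ordinary taxes and exact dominant strategies, allow arbitrary lotteries, and let agents have arbitrary non-negative values for the alternatives. We ask which guarantees can be met regardless of the number of alternatives. Our main result is that a single simple form of mechanism suffices for all continuous, non-decreasing, quasi-concave objectives: draw weights from a fixed distribution, then run weighted VCG. Letting the weights react to the reports, so as to favor agents who are badly off, cannot improve any such guarantee.

We then derive the approximation ratios. Roughly, truthfulness costs a factor $r$ in the total utility of all but the $r-1$ best-off agents. This determines the optimal ratio of every symmetric homogeneous objective in our class within a logarithmic factor. For $z^{1-\epsilon}$ we obtain the exact order whenever $\epsilon\ne1/2$. Below $1/2$, no mechanism improves on plain VCG by more than a constant factor. Above $1/2$, the same is true of random dictatorship.

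The proof first extracts from the given mechanisms a functional that depends only on the set of attainable utility vectors. It then uses the fact that one and the same deformation of this set can be produced by different agents. Symmetry of cross derivatives and potentials are classical tools~\cite{lm80,jmm}. Passing to utility vectors is the route of Mishra and Sen~\cite{ms} to the deterministic theorem, and Wang, Xu and Zhang~\cite{wxz} also begin by regularizing a mechanism while keeping its guarantee. Our conclusion resembles the random utility representation of Gul and Pesendorfer~\cite{gulp}. They assume linearity and monotonicity of choice, whereas we assume only truthfulness.

Section~\ref{seccp} sets up the Centralized problem, and Section~\ref{secds} states the reduction to random weights. Sections~\ref{secsym} and~\ref{secpow} give the optimal ratios. Section~\ref{secex} contains examples and Section~\ref{secdisc} concludes. The proofs of the theorems are in the appendices.

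\section{Centralized Problem}\label{seccp}

There are agents $\mN=\{1,\ldots,N\}$, $N\ge2$, and alternatives $1,\ldots,m$. The set $\mX$ consists of all lotteries over the alternatives. The type of agent $i$ is any vector $\theta_i\in\bbR_+^m$, and $v(x;\theta_i)=\sum_a x_a\theta_{ia}$.

We also write a type profile as a list of $m$ points
\[
z_a=(\theta_{1a},\ldots,\theta_{Na})\in\bbR_+^N .
\]
A lottery $x$ yields the utility vector $\sum_a x_az_a$, and such vectors are called \emph{feasible}. Given a social objective $G:\bbR_+^N\to\bbR$, the Centralized problem is
\begin{equation}
\OPT(\theta)=\max_{x\in\mX}\,G\Big(\sum_a x_az_a\Big).
\end{equation}

\paragraph*{\textbf{Condition (A)}}
$G$ is continuous, non-decreasing and quasi-concave.

This covers $\sum_i g(u_i)$ for every continuous, concave, non-decreasing $g$. It also covers the power means
\begin{equation}\label{eqmean}
M_\epsilon(u)=\Big(\frac1N\sum_i u_i^{1-\epsilon}\Big)^{1/(1-\epsilon)},\qquad 0\le\epsilon\le\infty,
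\end{equation}
extended by continuity. Here $M_1$ is the geometric mean and $M_\infty$ is the minimum.

A \emph{guarantee} is a pair $(G,\Gamma)$, where $G$ satisfies Condition~(A) and $\Gamma:\bbR\to\bbR$ is continuous and non-decreasing. An allocation rule $x(\cdot)$ \emph{meets} it if
\begin{equation}\label{eqguar}
G\Big(\sum_a x_a(\theta)z_a\Big)\ge\Gamma\big(\OPT(\theta)\big)\qquad\forall~\theta .
\end{equation}
The case $\Gamma(s)=s/\rho$ is an approximation \emph{ratio} $\rho$.

Vector inequalities and the positive part $u^+$ are coordinatewise. We write $e_i$ for the unit vectors, $\one$ for the all-ones vector, $\one_T$ for the indicator of $T\subseteq\mN$, and $[n]=\{1,\ldots,n\}$. The set of weights is $\Delta=\{w\in\bbR_+^N:\sum_i w_i=1\}$.

\section{Dominant Strategy Implementation}\label{secds}

By the revelation principle we consider direct mechanisms. These consist of a lottery $x(\theta)$ and expected taxes $t_i(\theta)$. A mechanism is dominant strategy incentive compatible (DSIC), or truthful in expectation, if for all $i,\theta,\phi_i$,
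\begin{multline}
v(x(\theta);\theta_i)-t_i(\theta)\\
\ge v(x(\phi_i,\theta_{-i});\theta_i)-t_i(\phi_i,\theta_{-i}).
\end{multline}
We impose no budget balance, participation or regularity requirement.

By~\cite{rochet}, DSIC taxes exist for $x(\cdot)$ if and only if
\begin{equation}\label{eqcm}
\sum_{l=0}^{k-1}(\theta_i^{l+1}-\theta_i^l)\cdot x(\theta_i^l,\theta_{-i})\le0
\end{equation}
for all $i$, $\theta_{-i}$ and cycles $\theta_i^0,\ldots,\theta_i^k=\theta_i^0$. Equivalently, $x(\cdot,\theta_{-i})$ selects subgradients of a convex function.

For a probability measure $\mu$ on $\Delta$, the mechanism $\VCG_\mu$ is defined for every $m$ as follows. Draw $w\sim\mu$ and an independent $\xi$ uniform on $(0,1)^N$. Let $A_w$ be the set of alternatives maximizing $w\cdot z_a$, and choose $a\in A_w$ maximizing $\xi\cdot z_a$. The point $z_a$ is almost surely unique. An agent with $w_i>0$ pays
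\begin{equation}\label{eqtax}
\frac1{w_i}\Big(\max_b\sum_{j\ne i}w_j\theta_{jb}-\sum_{j\ne i}w_j\theta_{ja}\Big).
\end{equation}
An agent with $w_i=0$ cannot affect $A_w$. She pays~\eqref{eqtax} with $\xi$ in place of $w$ and with $b$ restricted to $A_w$.

These are weighted Clarke taxes. So for every draw $(w,\xi)$, truth-telling is dominant and the tax lies in $[0,\theta_{ia}]$. We denote the expected utility vector of $\VCG_\mu$ by $\bar u$.

Our main result is the following.

\begin{theorem}\label{thmmain}
Fix $N$, and let a DSIC mechanism be given for each number $m$ of alternatives. There is a probability measure $\mu$ on $\Delta$ such that every guarantee met by all the given mechanisms is met by $\VCG_\mu$, for all $m$.
\end{theorem}
\begin{remark}
One measure $\mu$ serves all guarantees at once. The theorem matches guarantees; it does not say that the given mechanisms coincide with $\VCG_\mu$.
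\end{remark}
\begin{proof}
See Appendix~\ref{appmain}.
\end{proof}

The resulting impossibilities already occur on finite type sets.

\begin{corollary}\label{corfin}
Suppose that no $\VCG_\mu$ meets $(G,\Gamma)$ for all $m$. Then there are $m$ and finite sets $\Theta_i\subset\bbR_+^m$ such that no DSIC mechanism on $\Theta_1\times\cdots\times\Theta_N$ meets $(G,\Gamma)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thmmain}, for some $m$ the constraints~\eqref{eqguar} and~\eqref{eqcm} have no common solution. Allocation rules form a compact space in the product topology, and each constraint is closed and involves finitely many profiles. Hence finitely many constraints are already inconsistent. Let $\Theta_i$ contain the types that occur in them.
\end{proof}

\section{Symmetric Social Objectives}\label{secsym}

\paragraph*{\textbf{Condition (B)}}
$G$ is symmetric, homogeneous of degree one, and $G(\one)>0$.

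Under Conditions (A) and (B), let $\rho(G)$ be the infimum of the numbers $\rho\ge1$ such that, for every $m$, some DSIC mechanism has ratio $\rho$.

Let $L_r(u)$ be the sum of all but the $r-1$ largest coordinates of $u$, with $L_{N+1}(u)=0$. These numbers form the generalized Lorenz curve of $u$. Define $u^\flat\in\bbR_+^N$ by
\begin{equation}
u^\flat_r=\frac{L_r(u)}{r}-\frac{L_{r+1}(u)}{r+1}.
\end{equation}
The sequence $L_r(u)/r$ is a product of non-negative, non-increasing convex sequences, so it is convex. Hence $u^\flat_r$ is non-increasing in $r$, and $L_r(u^\flat)=L_r(u)/r$. Let $R(G)$ be the smallest constant such that
\begin{equation}
G(u)\le R(G)\,G(u^\flat)\qquad\forall~u\in\bbR_+^N .
\end{equation}
This constant depends on the objective alone.

Put $H_N=\sum_{k=1}^N1/k$. The \emph{committee mechanism} draws a size $k\in[N]$ with probability $1/(kH_N)$, and then a uniformly random set of $k$ agents. It runs VCG with equal weights on this set and zero weights elsewhere. Running VCG on a sample goes back to~\cite{gl}; here the distribution of the size is what matters.

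\begin{theorem}\label{thmsym}
At every profile, the committee mechanism satisfies
\begin{equation}\label{eqlor}
L_r(\bar u)\ge\frac{L_r(u)}{rH_N}
\end{equation}
for all $r\in[N]$ and all feasible $u$. If $G$ satisfies Conditions (A) and (B), then
\begin{equation}
\frac{R(G)}{4+2\ln N}\le\rho(G)\le H_N\,R(G),
\end{equation}
and the committee mechanism achieves the upper bound.
\end{theorem}
\begin{proof}
See Appendix~\ref{appsym}.
\end{proof}

Thus one mechanism is within a factor $O(\log^2N)$ of optimal for all these objectives simultaneously.

\section{The Family $z^{1-\epsilon}$}\label{secpow}

For the power means~\eqref{eqmean} the logarithmic factors can be removed, except at one value of $\epsilon$.

\begin{theorem}\label{thmpow}
There are constants $c_\epsilon>0$, independent of $N$, such that the following hold.
\begin{enumerate}
\item[(1)] If $0<\epsilon<1/2$, then
\[
c_\epsilon N^{\epsilon/(1-\epsilon)}\le\rho(M_\epsilon)\le N^{\epsilon/(1-\epsilon)} .
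\]
\item[(2)] If $1/2<\epsilon<1$, then $c_\epsilon N\le\rho(M_\epsilon)\le N$.
\item[(3)] If $1\le\epsilon\le\infty$, then $\rho(M_\epsilon)=N$.
\item[(4)] If $\epsilon=1/2$, then
\[
\frac{N}{(2+\ln N)^2}\le\rho(M_\epsilon)\le\frac{2N}{\ln N}+\frac{\sqrt N}{\ln2}.
\]
\end{enumerate}
The upper bounds are achieved by plain VCG in (1), by random dictatorship in (2) and (3), and by weights proportional to reciprocals of independent exponential variables in (4).
\end{theorem}
\begin{proof}
See Appendix~\ref{apppow}.
\end{proof}

In particular every fixed $\epsilon>0$, however small, costs a factor polynomial in $N$. By Corollary~\ref{corfin} this happens even on finite type sets.

\section{Examples}\label{secex}

The first example shows where the loss comes from. There is a compromise that benefits everyone, and each agent also has a project that benefits only herself. Call $\mu$ \emph{exchangeable} if it is invariant under permutations of the agents.

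\begin{lemma}\label{lempet}
Let $\mu$ be exchangeable, $n\in[N]$ and $A=1+\ln n$. Consider the profile with the compromise $\one_{[n]}$ and the projects $(An/i)e_i$, $i\in[n]$. Then $\VCG_\mu$ chooses the compromise with probability at most $1/n$, and project $i$ with probability at most $1/i$. Consequently
\begin{equation}\label{eqpet}
\bar u_i\le(2+\ln n)\frac n{i^2},\qquad \sum_i i\,\bar u_i\le(2+\ln n)\,n .
\end{equation}
\end{lemma}
\begin{proof}
If $w_1=\cdots=w_n=0$, replace $w$ by $\xi$. Normalize so that $w_1+\cdots+w_n=1$. These weights are exchangeable, and the chosen alternative maximizes their weighted sum. Project $i$ can be chosen only if $w_i>w_l$ for all $l<i$, which has probability at most $1/i$.

The compromise can be chosen only if $i\ge Anw_i$ for all $i\in[n]$. Condition on the multiset of weights, and place the weights in uniformly random free positions, largest first. If no requirement has failed so far, all positions forbidden to the next weight $\omega$ are still free. It therefore succeeds with probability at most $\exp(1/n-A\omega)$. The product of these bounds is $e^{1-A}=1/n$. Both inequalities in~\eqref{eqpet} follow by adding the contributions of the projects and of the compromise.
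\end{proof}

As a second example, take $G=L_r$, the SoU with the $r-1$ best-off agents left out. Then $R(G)=r$. By Theorem~\ref{thmsym} the optimal ratio is $r$, within a factor $O(\log N)$.

The last example shows that Theorem~\ref{thmmain} needs its hypothesis for more than one fixed $m$. With two alternatives, a fair coin is DSIC and has ratio $2$ for every $M_\epsilon$. Yet for $\epsilon>1$ no $\VCG_\mu$ has ratio below $N$ on two alternatives, by the proof of Theorem~\ref{thmpow}(3).

\section{Discussion and Conclusions}\label{secdisc}

With unrestricted values and arbitrarily many alternatives, designing a dominant strategy mechanism for a fair objective amounts to choosing a distribution of weights. Nothing is lost by also requiring truthfulness for every outcome of the coin tosses, and taxes between zero and the realized value. The taxes~\eqref{eqtax} are not budget balanced in general.

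For the objectives $z^{1-\epsilon}$ with $\epsilon>0$, a constant ratio is therefore possible only by leaving this model. One can restrict the domain, as with the private goods of~\cite{cgg,gp}, or turn to Bayesian implementation, as in~\cite{sinha}. Our lower bounds apply to neither.

Two questions remain. The proof of Theorem~\ref{thmmain} uses compactness, so it gives no explicit number of alternatives at which the lower bounds take effect. Also, the two bounds at $\epsilon=1/2$ differ by a factor of order $\log N$.

\appendices

\section{Proof of Theorem~\ref{thmmain}}\label{appmain}

Let $x^m$ be the given allocation rules, and let $(G,\Gamma)$ be any guarantee that they all meet. Nothing constructed below depends on $(G,\Gamma)$. A number $\eta>0$ is fixed in Steps 1--4 and tends to zero in Step 5.

\subsection*{Step 1: A smooth rule on lists of points}

\begin{lemma}\label{lemq}
There are $C^1$ functions $q_a(P)\ge0$, defined for all finite lists $P=(z_1,\ldots,z_k)$ of points of $\bbR^N$ and all $a\le k$, with the following properties. They satisfy $\sum_aq_a\le1$, permuting the points permutes the $q_a$, and:
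\begin{enumerate}
\item[(a)] For each agent $i$, the matrix $J^i=(\partial q_a/\partial z_{b,i})_{a,b}$ is symmetric and positive semidefinite.
\item[(b)] If $z_a\le z_b$, then $q_a\le q_b$.
\item[(c)] If $z_a\le0$, then $q_a=0$, and deleting $z_a$ leaves the other $q_b$ unchanged.
\item[(d)] If all points are non-negative, then for every $b$,
\[
G\Big(\sum_aq_az_a+\eta\one\Big)\ge\Gamma\big(G((z_b-\eta\one)^+)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define a rule $x$ on all real profiles by subtracting from each $\theta_i$ its smallest entry and then applying $x^m$. It satisfies~\eqref{eqcm}, because the subtracted constants cancel around a cycle.

This rule is Lebesgue measurable. Indeed, suppose inductively that it is measurable in $(\theta_1,\ldots,\theta_{n-1})$ whenever the other types are fixed. As a function of $\theta_n$, the rule is a subgradient of the convex function $\int_0^1\theta_n\cdot x(s\theta_n,\theta_{-n})\,ds$. The integrand is monotone in $s$, so the integral is a limit of Riemann sums. It is thus measurable in $(\theta_1,\ldots,\theta_{n-1})$ and continuous in $\theta_n$, hence jointly measurable. Each $x_a$ lies between its left and right partial derivatives, which are measurable and agree almost everywhere. This completes the induction.

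Now average $x$ over a uniformly random relabeling of the alternatives, and over independent noise added to every entry $\theta_{ia}$. The noise has a fixed smooth density supported in $[0,\eta]$. The resulting rule $\tilde x^m$ is smooth, treats the alternatives symmetrically, and satisfies~\eqref{eqcm}. It therefore has property (a). Its first and second partial derivatives are bounded independently of $m$.

For (b), let $d=z_b-z_a\ge0$. Start both points at their midpoint, where $\tilde x^m_a=\tilde x^m_b$. Move $z_b$ with velocity $d$ and $z_a$ with velocity $-d$. Then $\tilde x^m_b-\tilde x^m_a$ has derivative $\sum_id_i(J^i_{aa}-2J^i_{ab}+J^i_{bb})\ge0$.

Pad each list with zeros and put
\[
q_a(z_1,\ldots,z_k)=\lim_m\tilde x^m_a(z_1,\ldots,z_k,0,\ldots,0).
\]
By Arzel\`a--Ascoli and a diagonal argument, one subsequence of $m$ makes these functions and their first derivatives converge locally uniformly, for all $k$. Properties (a) and (b) pass to the limit.

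If $z_a\le0$, comparison with the padding gives $\tilde x^m_a\le1/(m-k)$. So $q_a=0$, wherever the other points are. By (a), $\partial q_b/\partial z_{a,i}=\partial q_a/\partial z_{b,i}=0$ for $b\ne a$. We may thus move $z_a$ to $0$, where it becomes part of the padding. This proves (c).

For (d), the padded profile is non-negative and contains a zero alternative. Adding noise and subtracting minima therefore changes each entry by at most $\eta$. The guarantee of $x^m$ at the changed profile gives the inequality in (d) for each lottery being averaged. By Condition (A), the inequality survives averages and limits.
\end{proof}

\subsection*{Step 2: Potentials that depend only on the feasible set}

Let $\lambda\in\bbR^N$ have strictly positive coordinates. For $y\in\bbR^k$ write $P+y\lambda=(z_a+y_a\lambda)_a$; a scalar $y$ moves all points equally. Define
\[
V_\lambda(P)=\int_0^\infty\sum_aq_a(P-s\lambda)\,ds .
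\]
By (c), the integrand vanishes once $s\ge\max_{a,i}z_{a,i}/\lambda_i$. So $V_\lambda$ is finite and continuous, and $V_\lambda(P-\delta\lambda)\ge V_\lambda(P)-\delta$ for $\delta\ge0$.

The map $y\mapsto q(P+y\lambda)$ has Jacobian $\sum_i\lambda_iJ^i$. By (a) it is the gradient of a convex function. That function is constant on the orthant where all points are $\le0$. Integrating from this orthant shows that
\begin{equation}\label{eqgrad}
y\mapsto V_\lambda(P+y\lambda)\ \text{is convex, with gradient}\ q(P+y\lambda).
\end{equation}
By~\eqref{eqgrad} and (c), appending a point $z$ gives
\begin{equation}\label{eqadd}
V_\lambda(P,z)-V_\lambda(P)=\int_0^\infty q_{k+1}(P,z-s\lambda)\,ds\ge0 .
\end{equation}
So adding alternatives increases all the potentials at once.

For a continuous function $h$ on $\Delta$, let
\begin{align*}
K_h&=\{z\in\bbR^N: w\cdot z\le h(w)\ \ \forall~w\in\Delta\},\\
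U_\lambda(h)&=\sup\{V_\lambda(P):P\text{ a finite list in }K_h\}.
\end{align*}
Points of $K_h$ satisfy $z_i\le h(e_i)$. Hence $U_\lambda(h)$ is finite, and it is zero if $h\le0$. It is non-decreasing in $h$. Shifting lists along $\lambda$ gives
\begin{equation}\label{eqlip}
|U_\lambda(h)-U_\lambda(h')|\le\|h-h'\|_\infty/\min_i\lambda_i .
\end{equation}

Let $\mH$ be the set of polynomials on the affine hull of $\Delta$ whose Hessian is positive definite throughout $\Delta$. For $d\ge2$, those of degree at most $d$ form an open convex subset $\mH_d$ of a finite-dimensional space. Every continuous convex function on $\Delta$ is a uniform limit of members of $\mH$. To see this, approximate it by a maximum of affine functions, mollify, add a small quadratic, and apply Weierstrass' theorem in $C^2$. The last three operations also approximate any convex $C^1$ function on $\bbR^N$ in $C^1(\Delta)$.

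For a differentiable convex $h$, define $z_h(w)\in K_h$ by
\[
w'\cdot z_h(w)=h(w)+Dh(w)(w'-w)\qquad\forall~w'\in\Delta .
\]
Every $z\in K_h$ satisfies
\begin{equation}\label{eqdom}
z\le z_h(w)\quad\text{for some }w\in\Delta .
\end{equation}
Indeed, let $w$ minimize $h(w)-w\cdot z$. The first-order condition gives $w'\cdot(z_h(w)-z)\ge h(w)-w\cdot z\ge0$ for all $w'\in\Delta$.

\begin{lemma}\label{lemsigma}
For each $h\in\mH$ there is a measure $\sigma_h$ on $\Delta$, of mass at most one, with two properties. For every $\lambda$ and every polynomial $f$,
\begin{equation}\label{eqsub}
U_\lambda(h+tf)\ge U_\lambda(h)+t\int\frac{f(w)}{\lambda\cdot w}\,d\sigma_h-Ct^2
\end{equation}
for all $t\in\bbR$, with $C$ independent of $t$. Moreover, if $z_h\ge0$ on $\Delta$, then for all $u\in K_h$,
\begin{equation}\label{eqsg}
G\Big(\int z_h\,d\sigma_h+\eta\one\Big)\ge\Gamma\big(G((u-\eta\one)^+)\big).
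\end{equation}
\end{lemma}

\begin{proof}
Take a dense sequence $w^1,w^2,\ldots$ in $\Delta$, and let $P_n=(z_h(w^1),\ldots,z_h(w^n))$. We first show that $V_\lambda(P_n)\to U_\lambda(h)$ for every $\lambda$.

Let $Q$ be a finite list in $K_h$ and let $\delta>0$. By~\eqref{eqdom} and continuity of $z_h$, each point of $Q-\delta\lambda$ is dominated by a number of points of $P_n$ that tends to infinity. By (b), the integrand in~\eqref{eqadd} for that point tends to zero uniformly. Its support is bounded independently of $n$. Hence
\begin{align*}
V_\lambda(P_n)+o(1)&=V_\lambda(P_n,Q-\delta\lambda)\\
&\ge V_\lambda(Q-\delta\lambda)\ge V_\lambda(Q)-\delta .
\end{align*}
Since also $V_\lambda(P_n)\le U_\lambda(h)$, the convergence follows.

Let $\sigma_h$ be a weak limit point of $\sum_aq_a(P_n)\delta_{w^a}$. Then~\eqref{eqsg} follows from (d), density of the $w^a$, and~\eqref{eqdom}.

For~\eqref{eqsub}, let $\varphi(w)=f(w)/(\lambda\cdot w)$ have Lipschitz constant $L$. By strong convexity there is $c>0$ such that
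\[
h(w')-w'\cdot z_h(w)\ge c\,|w'-w|^2\,(\lambda\cdot w')\quad\forall~w,w'\in\Delta .
\]
Put $C=L^2/(4c)$ and $y(w)=t\varphi(w)-Ct^2$. Since $|t|Lr\le cr^2+Ct^2$ for all $r$, we have $y(w)\le t\varphi(w')+c|w'-w|^2$. It follows that $z_h(w)+y(w)\lambda\in K_{h+tf}$. By~\eqref{eqgrad},
\[
U_\lambda(h+tf)\ge V_\lambda(P_n)+\sum_aq_a(P_n)\,y(w^a).
\]
Passing to the limit proves~\eqref{eqsub}.
\end{proof}

\subsection*{Step 3: The potential is a measure of the region below $h$}

The measure $\sigma_h$ does not depend on $\lambda$, and this is a strong restriction. Write $U=U_{\one}$, and let $\partial_f$ denote differentiation with respect to $h$ in the direction of the polynomial $f$. In particular, $\partial_1$ refers to the constant polynomial.

By~\eqref{eqlip}, $U_\lambda$ is differentiable almost everywhere on $\mH_d$, and its a.e.\ derivatives are its distributional derivatives. At a point of differentiability, \eqref{eqsub} with both signs of $t$ identifies the derivative. Put $\ell(w)=\lambda\cdot w$. For $\deg f<d$ we obtain
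\[
\partial_{\ell f}U_\lambda(h)=\int f\,d\sigma_h=\partial_fU(h)\quad\text{for a.e. }h\in\mH_d .
\]
Distributional derivatives commute. So if also $\deg g<d$,
\[
\partial_{\ell g}\partial_fU=\partial_{\ell g}\partial_{\ell f}U_\lambda=\partial_{\ell f}\partial_gU .
\]
The outer terms are linear in $\lambda$, so they are also equal for $\ell(w)=w_i$. Moving the factors of a monomial across one at a time gives, for $\deg f+\deg g\le d$,
\begin{equation}\label{eqpde}
\partial_f\partial_gU=\partial_1\partial_{fg}U\quad\text{as distributions on }\mH_d .
\end{equation}

\begin{lemma}\label{lemrep}
There is a Radon measure $\Sigma$ on $\Delta\times\bbR$ such that, for every continuous convex $h$,
\begin{equation}\label{eqrep}
U(h)=\Sigma\{(w,s):s<h(w)\}.
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(\bbR)$ let $U^\phi(h)=\int\phi(t)U(h+t)\,dt$. This functional has Lipschitz constant $\|\phi\|_1$ in the supremum norm, and $\partial_1U^\phi=-U^{\phi'}$. Since $\mH_d$ is invariant under adding constants, \eqref{eqpde} gives
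\begin{equation}\label{eqpde2}
\partial_g\partial_fU^\phi=-\partial_{fg}U^{\phi'} .
\end{equation}
For $\deg f\le d$, it follows that $|\partial_f^2U^\phi|\le\|\phi'\|_1\|f\|_\infty^2$ on $\mH_{2d}$. By mollification and continuity,
\[
|U^\phi(h+f)-2U^\phi(h)+U^\phi(h-f)|\le\|\phi'\|_1\|f\|_\infty^2
\]
whenever $h\pm f\in\mH_d$. Thus $U^\phi$ becomes convex on $\mH_d$ when a suitable quadratic is added, and concave when it is subtracted. So $U^\phi$ is $C^1$ on every $\mH_d$. The right side of~\eqref{eqpde2} is then continuous, and~\eqref{eqpde2} holds in the classical sense.

Fix $h\in\mH$. The form $(f,\phi)\mapsto\partial_fU^\phi(h)$ is bilinear, bounded by $\|f\|_\infty\|\phi\|_1$, and non-negative when $f,\phi\ge0$. It extends to a positive bilinear form on $C(\Delta)\times C_c(\bbR)$. Every such form is integration against a Radon measure on the product~\cite[Ch.~2]{bcr}. Hence
\[
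\partial_fU^\phi(h)=\int f(w)\phi(t)\,d\Sigma_h(w,t),
\]
where $\Sigma_h(\Delta\times I)\le|I|$ for every interval $I$.

Let $h_r=h+rg$, $r\in[0,1]$, be a segment in $\mH$. For $F(w,t)=f(w)\phi(t)$, equation~\eqref{eqpde2} says that
\begin{equation}\label{eqtrans}
\frac d{dr}\int F\,d\Sigma_{h_r}=-\int g(w)\,\partial_tF\,d\Sigma_{h_r}.
\end{equation}
Sums of such products approximate any smooth compactly supported $F$ in $C^1$, with supports in a fixed compact set. By the uniform bound on $\Sigma_{h_r}$, \eqref{eqtrans} holds for all such $F$, and its right side is continuous in $r$. The chain rule now gives
\[
\frac d{dr}\int F\big(w,t+h_r(w)\big)\,d\Sigma_{h_r}(w,t)=0 .
\]
So the image of $\Sigma_h$ under $(w,t)\mapsto(w,t+h(w))$ is one measure $\Sigma$, the same for all $h\in\mH$.

Taking $f=1$, we get
\[
\int\phi(t)\,\frac d{dt}U(h+t)\,dt=\int\phi(s-h(w))\,d\Sigma(w,s).
\]
The function $t\mapsto U(h+t)$ is Lipschitz and vanishes for very negative $t$. This proves~\eqref{eqrep} for $h\in\mH$. A continuous convex $h$ lies between two members of $\mH$ that are arbitrarily close to it, so~\eqref{eqrep} extends by~\eqref{eqlip}.
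\end{proof}

\subsection*{Step 4: One measure dominates every $\sigma_h$}

Let $C\subseteq\Delta$ be non-empty, closed and convex, and let $b(w)=B\operatorname{dist}(w,C)$ with $B>0$. For $t\ge0$ consider the set
\[
\{(1-\alpha)z+\alpha t\one:\ z\in K_b,\ 0\le\alpha<1\}.
\]
It is convex and downward closed, and its support function on $\Delta$ is $\max(b,t)$. Its closure is therefore $K_{\max(b,t)}$. Each of its points moves linearly along $\one$ as $t$ varies. By~\eqref{eqgrad} and continuity of $V_{\one}$, the function $t\mapsto U(\max(b,t))$ is a supremum of convex functions, so it is convex. By~\eqref{eqrep},
\[
U(\max(b,t))-U(b)=\Sigma\{(w,s):b(w)\le s<t\}.
\]
Letting $B\to\infty$ shows that $t\mapsto\Sigma(C\times[0,t))$ is convex on $[0,\infty)$.

Since $U(0)=0$ and $U(T)\le T$, the measure $\Sigma$ lives on $s\ge0$, and the measures $T^{-1}\Sigma(\,\cdot\times[0,T))$ have mass at most one. Take a weak limit point as $T\to\infty$, and add mass if necessary to obtain a probability measure $\mu_\eta$. Every slope of a convex function is at most its slope at infinity. As $C$ is closed, the portmanteau theorem gives
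\begin{equation}\label{eqcell}
\Sigma\big(C\times[t_1,t_2)\big)\le(t_2-t_1)\,\mu_\eta(C)\qquad\forall~t_1\le t_2 .
\end{equation}

Let $h\le h'$ belong to $\mH$. Cut $\Delta$ into closed cells by a fine grid whose hyperplanes are $\mu_\eta$-null. By~\eqref{eqrep} and~\eqref{eqcell},
\[
U(h')-U(h)\le\sum_C\mu_\eta(C)\big(\max_Ch'-\min_Ch\big).
\]
As the grid is refined, the right side tends to $\int(h'-h)\,d\mu_\eta$. Apply this to $h'=h+tf$, where $f\ge0$ is a polynomial and $t\downarrow0$. Comparing with~\eqref{eqsub} gives $\int f\,d\sigma_h\le\int f\,d\mu_\eta$.

The coordinates of $z_h$ are polynomials. So when $z_h\ge0$, inequality~\eqref{eqsg} holds with $\mu_\eta$ in place of $\sigma_h$.

\subsection*{Step 5: Back to finitely many alternatives}

Let $\mu$ be a weak limit point of $\mu_\eta$ as $\eta\to0$. For all $h\in\mH$ with $z_h\ge0$, and all non-negative $u\in K_h$,
\begin{equation}\label{eqfinal}
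G\Big(\int z_h\,d\mu\Big)\ge\Gamma(G(u)).
\end{equation}

Take any profile $(z_1,\ldots,z_m)$ and put $h_0(w)=\max_aw\cdot z_a$. For $\delta>0$, let $Z_\delta(w)$ be the almost surely unique point $z_a$ that maximizes $(w+\delta\xi)\cdot z_a$. Define
\[
h_\delta(w)=\delta+\bbE\,h_0(w+\delta\xi)\ge h_0(w)+\delta .
\]
This function is convex and $C^1$ on $\bbR^N$, with gradient $\bbE Z_\delta(w)$. Hence
\[
z_{h_\delta}(w)=\bbE Z_\delta(w)+\delta\big(1+\bbE[\xi\cdot Z_\delta(w)]\big)\one\ge\delta\one .
\]
Choose $h\in\mH$ so close to $h_\delta$ in $C^1(\Delta)$ that $h\ge h_0$ and $\|z_h-z_{h_\delta}\|_\infty\le\delta$. Then $z_h\ge0$, and $K_h$ contains every feasible vector. So~\eqref{eqfinal} holds with $G(u)=\OPT(\theta)$.

As $\delta\to0$, $Z_\delta(w)$ converges almost surely to the point chosen by $\VCG_\mu$ at the draw $(w,\xi)$. By bounded convergence, $\int z_h\,d\mu\to\bar u$. Therefore $G(\bar u)\ge\Gamma(\OPT(\theta))$. \qed

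\section{Proof of Theorem~\ref{thmsym}}\label{appsym}

We use two facts. First, suppose $L_r(u)\le L_r(u')$ for all $r$. Then $u'$ dominates a convex combination of permutations of $u$~\cite{moa}, so $G(u)\le G(u')$.

Second, for every $\rho>\rho(G)$, Theorem~\ref{thmmain} gives a measure $\mu$ such that $\VCG_\mu$ has ratio $\rho$. By symmetry and quasi-concavity of $G$, averaging $\mu$ over permutations of the agents preserves this ratio. So lower bounds on $\rho(G)$ need only be proved against $\VCG_\mu$ with exchangeable $\mu$.

\emph{Upper bound.} Realize the committee as the first $k$ agents of a uniformly random order. Let $S$ be a set of $r-1$ agents and let $j\notin S$. Given $k$, the probability that the committee contains $j$ and misses $S$ is $k$ times the probability that $j$ is in place $k$ and precedes all of $S$. Summing over $k$ with weights $1/(kH_N)$ gives $1/(rH_N)$.

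Let $S$ consist of the $r-1$ agents with the largest $\bar u_i$, and let $u$ be feasible. When the committee misses $S$, the agents outside $S$ receive in total at least the sum of $u_j$ over the committee. Thus
\[
L_r(\bar u)=\sum_{j\notin S}\bar u_j\ge\frac1{rH_N}\sum_{j\notin S}u_j\ge\frac{L_r(u)}{rH_N}.
\]
This is~\eqref{eqlor}. It gives $G(\bar u)\ge G(u^\flat)/H_N\ge G(u)/(H_NR(G))$.

\emph{Lower bound.} Let $\mu$ be exchangeable and let $\VCG_\mu$ have ratio $\rho$. Take any $u$ with $u_1\ge\cdots\ge u_N\ge0$, and write $u=\sum_nd_n\one_{[n]}$ with $d_n\ge0$. Form the profile whose points are all sums $\sum_nd_nz^n$, where $z^n$ is a point of the profile of Lemma~\ref{lempet} for $n$. The vector $u$ is feasible.

A linear function is maximized separately in each summand. So $\bar u=\sum_nd_n\bar u^n$, where $\bar u^n$ is supported on $[n]$ and satisfies~\eqref{eqpet}. For $r\le n$,
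\[
\sum_{i=r}^n\frac n{i^2}\le\sum_{i=r}^n\frac{2n}{i(i+1)}\le\frac{2(n-r+1)}r .
\]
Since $L_r(u)=\sum_{n\ge r}d_n(n-r+1)$, we obtain
\[
L_r(\bar u)\le\sum_{i\ge r}\bar u_i\le(4+2\ln N)\,L_r(u^\flat)\qquad\forall~r .
\]
Hence $G(u)\le\rho\,G(\bar u)\le\rho\,(4+2\ln N)\,G(u^\flat)$. By symmetry this holds for every $u$, so $R(G)\le\rho\,(4+2\ln N)$. \qed

\section{Proof of Theorem~\ref{thmpow}}\label{apppow}

For $0<\epsilon<1$ put $p=1-\epsilon$ and $\kappa=p/\epsilon$, so that $1/p=1+1/\kappa$. Write $\|u\|_p=(\sum_iu_i^p)^{1/p}$, which is proportional to $M_\epsilon(u)$.

Random dictatorship gives each agent at least $1/N$ of her highest value. It therefore has ratio $N$ for every $\epsilon$. For plain VCG and any feasible $u$,
\[
\|\bar u\|_p\ge\|\bar u\|_1\ge\|u\|_1\ge N^{-1/\kappa}\|u\|_p .
\]
This proves the upper bounds in (1)--(3).

For the lower bounds, let $\mu$ be exchangeable, as in Appendix~\ref{appsym}. By H\"older's inequality, for any positive $\lambda$,
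\begin{equation}\label{eqholder}
\|\bar u\|_p\le(\lambda\cdot\bar u)\Big(\sum_i\lambda_i^{-\kappa}\Big)^{1/\kappa}.
\end{equation}
Call $\lambda\cdot z$ the \emph{cost} of a point $z$. The profiles for (1), (2) and (4) each contain a point $\ge\one$, whose $\|\cdot\|_p$ is at least $N^{1+1/\kappa}$. Constants $c>0$ and $O(\cdot)$ depend only on $\epsilon$.

\emph{Part (1).} Here $\kappa>1$. Fix $\beta\in(1/\kappa,1)$, and put $\gamma=(1-\beta)/3$, $\psi_r=1+r^{-\gamma}$ and $\lambda_i=i^\beta$. Take the points
\[
Ni^{-\beta}e_i\quad(i\in[N]),\qquad \psi_r\frac Nr\one_{[r]}\quad(r\in[N]).
\]
Points of the first kind cost $N$. The $r$th point of the second kind costs at most $2Nr^\beta$.

Suppose that the $r$th point of the second kind is chosen, with $r\ge2$. Let $\bar w_r$ be the mean of $w_1,\ldots,w_r$; it is positive because the chosen point has weighted sum at least one. Put $r'=\lfloor r/2\rfloor$. Comparison with the other points gives
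\begin{equation}\label{eqtwo}
\max_{i\le r}w_i\le2r^\beta\bar w_r,\qquad\bar w_{r'}\le(1-\delta_r)\bar w_r,
\end{equation}
where $\delta_r=1-\psi_r/\psi_{r'}\ge(2^\gamma-1)r^{-\gamma}/2$.

Condition on the multiset $\{w_1,\ldots,w_r\}$, which determines whether the first inequality in~\eqref{eqtwo} holds. If it does, $\sum_{i\le r'}w_i/(2r^\beta\bar w_r)$ is a sum of numbers in $[0,1]$ sampled without replacement. Its mean $\nu$ is at least $r^{1-\beta}/6$. Such a sum is at most $(1-\delta_r)\nu$ with probability at most $\exp(-\delta_r^2\nu/2)$~\cite{hoeffding}. So~\eqref{eqtwo} has probability at most $\exp(-cr^\gamma)$, and
\[
\lambda\cdot\bar u\le2N+2N\sum_{r\ge2}r^\beta e^{-cr^\gamma}=O(N).
\]
Since $\beta\kappa>1$, \eqref{eqholder} gives $\|\bar u\|_p=O(N)$. The ratio is thus $\Omega(N^{1/\kappa})$, and $1/\kappa=\epsilon/(1-\epsilon)$.

\emph{Part (2).} Here $\kappa<1$. Fix $\beta\in(1,1/\kappa)$ and $\gamma>0$ with $\tau=(1+\gamma)/\beta<1$. Put $\psi_r=1+r^{-\gamma}$ and $\lambda_i=(i/N)^\beta$. Take the points
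\[
(N/i)^\beta e_i\quad(i\in[N]),\qquad\psi_{|T|}\one_T\quad(\emptyset\ne T\subseteq\mN).
\]
Points of the first kind cost $1$, and the point of a set $T$ costs at most $2|T|$.

Let $s_r>0$ be the sum of the $r$ largest weights, and let
\[
S_r=\{i:w_i\ge\tfrac\gamma2r^{-1-\gamma}s_r\}.
\]
Suppose that a set $T$ of size $r\ge2$ is chosen. Then its weight is $s_r$. For $i\in T$, comparison with $T\setminus\{i\}$ gives $w_i\ge(1-\psi_r/\psi_{r-1})s_r$, so $i\in S_r$. Hence $|S_r|\ge r$. Comparison with the points of the first kind gives $(N/i)^\beta w_i\le2s_r$ for all $i$. So every $i\in S_r$ satisfies $i\ge cNr^{-\tau}$, with $c=(\gamma/4)^{1/\beta}$.

Given the multiset of weights, $S_r$ is a uniformly random set of a fixed size. If that size is at least $r$, the set avoids all indices below $cNr^{-\tau}$ with probability at most
\[
\exp\big(-r(cNr^{-\tau}-1)/N\big)\le\exp(1-cr^{1-\tau}).
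\]
Therefore $\lambda\cdot\bar u\le2+\sum_{r\ge2}2r\exp(1-cr^{1-\tau})=O(1)$. Since $\beta\kappa<1$, we have $\sum_i\lambda_i^{-\kappa}=O(N)$. By~\eqref{eqholder}, $\|\bar u\|_p=O(N^{1/\kappa})$, and the ratio is $\Omega(N)$.

\emph{Part (3).} For $\epsilon=1$, fix $\delta>0$ and take the points $s=(B,B^2,\ldots,B^N)$ and $(1+\delta)s_ie_i$, $i\in[N]$. For each $w$ and large $B$, the point of the last agent with $w_i>0$ beats $s$. So the probability $\pi$ of choosing $s$ tends to zero as $B\to\infty$. By the inequality of arithmetic and geometric means,
\[
\frac{M_1(\bar u)}{M_1(s)}\le\frac1N\sum_i\frac{\bar u_i}{s_i}\le\pi+\frac{1+\delta}N .
\]
Let $B\to\infty$ and then $\delta\to0$.

For $\epsilon>1$, take the two points $s=(1,B,\ldots,B)$ and $(0,B^2,\ldots,B^2)$. For each $w\ne e_1$, the second is chosen when $B$ is large. So $\limsup_B\bar u_1\le\mu(\{e_1\})\le1/N$. Now $M_\epsilon(\bar u)\le N^{1/(\epsilon-1)}\bar u_1$, while $M_\epsilon(s)\to N^{1/(\epsilon-1)}$; the exponent is zero when $\epsilon=\infty$. So the ratio is at least $N$.

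\emph{Part (4).} Here $\kappa=1$. For the lower bound take the profile of Lemma~\ref{lempet} with $n=N$, and put $\lambda_i=i$. Then~\eqref{eqpet} and~\eqref{eqholder} give $\|\bar u\|_{1/2}\le(2+\ln N)NH_N$, whereas the compromise has $\|\one\|_{1/2}=N^2$.

For the upper bound let $w_i$ be proportional to $1/E_i$, where the $E_i$ are independent standard exponential variables. Let $z$ be the chosen point, let $u$ be feasible, and let $y\in\Delta$ have positive coordinates. Then
\[
\sum_i\frac{z_i}{y_i}\ge\Big(\min_i\frac{E_i}{y_i}\Big)\sum_j\frac{z_j}{E_j}\ge\Big(\min_i\frac{E_i}{y_i}\Big)\sum_j\frac{u_j}{E_j}.
\]
The variable $\min_{i\ne j}E_i/y_i$ is exponential with rate at most one. Its ratio to $E_j$ therefore exceeds $s$ with probability at least $1/(1+s)$. So the expected coefficient of $u_j$ is at least
\[
c_j=\int_0^{1/y_j}\frac{ds}{1+s}=\ln(1+1/y_j).
\]
At most $\sqrt N$ indices have $y_j>N^{-1/2}$, and hence $\sum_j1/c_j\le D$, where $D=2N/\ln N+\sqrt N/\ln2$. By the Cauchy--Schwarz inequality,
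\[
\sum_i\frac{\bar u_i}{y_i}\ge\sum_jc_ju_j\ge\frac{\|u\|_{1/2}}D .
\]
The infimum of the left side over $y$ is $\|\bar u\|_{1/2}$, so this mechanism has ratio $D$. \qed

\end{document}
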